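# Least Exact Penalties for the Sparsest $k$-Subgraph Problem on Random Graphs: Limit Laws for $k=n^{\alpha}$, $\alpha<1/5$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cardinality constraint can be moved into the objective of a quadratic unconstrained binary optimization (QUBO) problem by a linear and a quadratic penalty. We determine how small the quadratic coefficient can be for the sparsest $k$-subgraph problem on $G(n,p)$, where $p$ is fixed and $k=n^{\alpha+o(1)}$ with $0<\alpha<1/5$. With the best linear penalty for the instance, the least exact coefficient is $n^{\alpha/2+o(1)}$ for $\alpha\le1/9$ and $n^{(1-5\alpha)/8+o(1)}$ for $\alpha\ge1/9$, with high probability. In particular, a linear penalty alone fails. We find the limit distribution of the coefficient on both sides of $1/9$. Above $1/9$, after an explicit rescaling, the limiting distribution function is $2u/(1+2u)$. There the best linear penalty chosen before the graph is seen needs the larger coefficient $n^{(1-\alpha)/16+o(1)}$, so tuning it to the instance gains a power of $n$.

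## 1 Introduction

Quantum annealers and other QUBO solvers accept constraints only through penalties. A quadratic penalty that is too small changes the optimum, while a large one raises barriers between feasible points and uses up the coefficient range of the hardware. The least coefficient that keeps the encoding exact is therefore a basic parameter of an instance.

The available guarantees concern the worst case. General bounds are due to Lasserre [14] and to Gusmeroli and Wiegele [10], and finding the best penalty is NP-hard [1]. Kužel, Koniorczyk and Povh [13] add a linear term to the penalty of a cardinality constraint. For the sparsest $k$-subgraph (SkS) problem they show that any quadratic coefficient above $(k-1)/2$ then suffices. In their experiments, iterative tuning of the linear term succeeds with far smaller coefficients, and they give an approximate argument that the least coefficient is often close to zero. Awai et al. [2] also evaluate augmented Lagrangian encodings experimentally. Mirkarimi et al. [16] observe that a purely linear penalty works on some random instances and fails on others. Ramesh et al. [17] compute thresholds for a purely quadratic penalty by enumeration on random instances with up to 20 vertices.

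This work raises three questions about a typical instance. How large is the least exact quadratic penalty? Can it be dropped? How much is gained by adapting the linear penalty to the instance?

We answer them for SkS on $G(n,p)$ with fixed $p$ and $k=n^{\alpha+o(1)}$, $0<\alpha<1/5$. The least penalty grows polynomially, and its exponent is not monotone in $\alpha$. The exponent rises to $1/18$ at $\alpha=1/9$ and falls to zero as $\alpha$ approaches $1/5$. The penalty does not concentrate, and we obtain its limit law on each side of $1/9$. Adapting the linear term gains only a factor bounded in probability below $1/9$, and a power of $n$ above $1/9$.

The optimal value of SkS on a random graph, or equivalently of the densest $k$-subgraph problem, was studied by Balister et al. [3] for logarithmic $k$. Gamarnik and Zadik [9] and El Cheairi and Gamarnik [7] treat polynomial $k$. For submatrices of Gaussian matrices, Bhamidi, Dey and Nobel [5] prove an extreme value law for $k\le c\log n/\log\log n$ and count local optima for fixed $k$. Erba et al. [8] study that model by the replica method. These results do not determine the penalty, which depends on differences between optimal values at different cardinalities. For $\alpha>1/9$ those differences must be controlled on a scale much finer than the fluctuations of the values themselves.

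We therefore find the scaling limit of the optimal value as a function of the cardinality. For $1/9<\alpha<1/5$ it is the lower envelope of a Poisson family of parabolas. This process is known from Kida's work on Burgers turbulence [12]; see also [6].

Section 2 expresses the least penalty through the optimal value function, and Section 3 states the limit laws. Sections 4 and 5 analyze the local minima of the linearly penalized problem. Section 6 completes the proofs. Section 7 compares the results with earlier bounds, and Section 8 concludes.

## 2 Exact Penalties and the Optimal Value Function

Let $q_l$ be the minimum of $\frac12x^\top Qx$ over $x\in\{0,1\}^n$ with $\mathbf e^\top x=l$, where $\mathbf e$ is the all-one vector. For $1\le k\le n-1$, the encoding of [13] is
$$f_{\lambda,\eta}(x)=\tfrac12x^\top Qx-\lambda(\mathbf e^\top x-k)+\eta(\mathbf e^\top x-k)^2 .$$
It is *exact* if all its minimizers have cardinality $k$. Put
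$$\eta(\lambda)=\max\Big\{0,\ \max_{j\ne0}\frac{q_k-q_{k+j}+\lambda j}{j^2}\Big\},\qquad \eta^*=\min_\lambda\eta(\lambda).$$
The encoding is exact if $\eta>\eta(\lambda)$, and it has no feasible minimizer if $0\le\eta<\eta(\lambda)$. As in [13], let $A_k^1=q_k-q_{k-1}$ and $B_k^1=q_{k+1}-q_k$.

**Proposition 2.1.** *The function $\eta(\lambda)$ is 1-Lipschitz and has a minimizer $\lambda^*\in[A_k^1-\eta^*,B_k^1+\eta^*]$. For every $\lambda$,*
$$\big|\,\eta(\lambda)-|\lambda-A_k^1|\,\big|\le2\eta^*+|A_k^1-B_k^1| .$$

*Proof.* The affine functions defining $\eta(\lambda)$ have slopes in $[-1,1]$. The terms $j=\pm1$ give $\eta(\lambda)\ge\max\{A_k^1-\lambda,\lambda-B_k^1\}$. This proves the existence and location of $\lambda^*$, and the lower estimate for $\eta(\lambda)$. The upper estimate follows from $\eta(\lambda)\le\eta^*+|\lambda-\lambda^*|$. ∎

Geometrically, exactness means that a parabola supports the value function from below, as in Rockafellar's duality theory [19]. Let $V$ be defined on a set of reals containing $0$ and points of both signs. Define
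$$\Theta(V)=\inf\{u\ge0:\ \text{for some }\mu,\ V(y)\ge V(0)+\mu y-uy^2\text{ for all }y\}.$$
Then $\eta^*=\Theta(j\mapsto q_{k+j})$. Eliminating $\mu$ gives
$$\Theta(V)=\max\Big\{0,\ \sup_{a,b>0}\frac1{a+b}\Big(\frac{V(0)-V(-a)}a+\frac{V(0)-V(b)}b\Big)\Big\}.\tag{1}$$

A tiny kink at $0$ can make $\Theta$ large, so uniform convergence of value functions is not enough for convergence of penalties. The next lemma gives sufficient conditions.

**Lemma 2.2.** *Let $V_n$ be defined on grids through $0$ whose mesh tends to zero and whose ranges exhaust $\mathbb R$. Suppose that $V_n\to V$ locally uniformly, where $V$ is continuous and is differentiable at $0$. Suppose also that, for some $R,\varepsilon>0$, some $\mu_n$ and some $\delta_n\to0$,*
$$V_n(y)\ge-R-|y|\ \text{ for all }y,\qquad V_n(y)\ge V_n(0)+\mu_ny-\delta_ny^2\ \text{ for }|y|\le\varepsilon .$$
*Then $\mu_n\to V'(0)$ and $\Theta(V_n)\to\Theta(V)$.*

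*Proof.* For $0<b<\varepsilon$, every limit point of $\mu_n$ lies between $(V(0)-V(-b))/b$ and $(V(b)-V(0))/b$. Hence $\mu_n\to V'(0)$.

Let $u>u'>\Theta(V)$. The slope belonging to $u'$ must be $V'(0)$, so
$$V(y)-V(0)-V'(0)y+uy^2\ge(u-u')\varepsilon^2\qquad(|y|\ge\varepsilon).$$
For large $n$ the pair $(\mu_n,u)$ therefore works for $V_n$. The two hypotheses cover large $|y|$ and $|y|\le\varepsilon$, and uniform convergence covers the rest.

Conversely, suppose $\Theta(V_n)<u$ along a subsequence. The corresponding slopes are bounded, as one sees from $y$ near $\pm1$. Passing to a limit point gives $\Theta(V)\le u$. ∎

## 3 Application to the Sparsest $k$-Subgraph of a Random Graph

From now on $Q$ is the adjacency matrix of $G=G(n,p)$, and we assume
$$0<p<1\text{ fixed},\qquad k=n^{\alpha+o(1)},\qquad 0<\alpha<\tfrac15\text{ fixed}.\tag{2}$$
Let $\sigma^2=p(1-p)$ and $L=\log(n/k)$. Two scales govern the answer:
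$$\tau=\frac\sigma2\sqrt{\frac kL},\qquad \kappa=e^{3/8}\sigma\sqrt{2\pi}\,\Big(\frac n{k^5}\Big)^{1/8}.$$
Their ratio is $\tau/\kappa=n^{(9\alpha-1)/8+o(1)}$. We write $Y_n\asymp_Pa_n$ if both $Y_n/a_n$ and $a_n/Y_n$ are bounded in probability. "With high probability" (whp) means with probability tending to one.

**Theorem 3.1 (Least exact penalty).** *Assume (2).*

*(a) We have $\eta^*\asymp_P\min\{\tau,\kappa\}$.*

*(b) If $\tau/\kappa\to0$, in particular if $\alpha<1/9$, then $\eta^*/\tau$ converges in distribution to*
$$\sup_{a,b\in\{1,2,\dots\}}\frac1{a+b}\Big(\frac{\xi_0-\xi_{-a}}a+\frac{\xi_0-\xi_b}b\Big),$$
*where the $\xi_j$ are independent and $\mathbb P(\xi_j>h)=\exp(-e^h)$.*

*(c) If $\tau/\kappa\to\infty$, in particular if $\alpha>1/9$, then for every $u>0$,*
$$\mathbb P(\eta^*\le u\kappa)\longrightarrow\frac{2u}{1+2u}.$$

The second theorem treats linear penalties that do not depend on the graph. Let $Z$ be a standard normal variable.

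**Theorem 3.2 (Linear penalties fixed in advance).** *Assume (2). There are deterministic integers $t=pk-(\frac32+o(1))\sigma\sqrt{kL}$ for which the following hold.*

*(a) We have $\eta(0)=t+O_P(\tau)$.*

*(b) If $\tau=O(\kappa)$, then $\eta(t)\asymp_P\tau$.*

*(c) If $\tau/\kappa\to\infty$, then $\eta(t)/\sqrt{\tau\kappa}\to|Z|$ in distribution. Moreover, for every deterministic sequence $\lambda_n$ and every $u>0$,*
$$\limsup_n\mathbb P\big(\eta(\lambda_n)\le u\sqrt{\tau\kappa}\big)\le\mathbb P(|Z|\le u).$$

Both theorems are proved in Section 6. The first gives the threshold for iterative methods that use an exact inner solver.

**Corollary 3.3.** *Assume (2). If $\eta_n/\min\{\tau,\kappa\}\to\infty$, then whp bisection on $\lambda$ finds a sparsest $k$-subgraph with $O(\log n)$ exact minimizations of $f_{\lambda,\eta_n}$. If $\eta_n/\min\{\tau,\kappa\}\to0$, then whp no $f_{\lambda,\eta}$ with $\lambda\in\mathbb R$ and $0\le\eta\le\eta_n$ has a feasible minimizer.*

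*Proof.* In the second case $\eta_n<\eta^*$ whp. In the first case $\eta_n\ge\eta^*+1$ whp, and then every $\lambda$ with $|\lambda-\lambda^*|<1$ gives an exact encoding. Since $A_k^1$, $B_k^1$ and $\eta^*$ lie in $[0,k]$, we have $\lambda^*\in[-k,2k]$. The cardinality of a minimizer is nondecreasing in $\lambda$, so bisection applies. ∎

Theorem 3.1 also holds for the densest $k$-subgraph problem. Its objective differs from the SkS objective of the complement by $\binom{\mathbf e^\top x}2$, which changes $\eta^*$ by at most $1/2$.

The two scales have a simple meaning. Deep local minima of $f_{t,0}$ differ in value by amounts of order $\tau$. At each of them, the costs of the cheapest single flips are spaced about $\kappa$ apart. If $\kappa\gg\tau$, each cardinality is served by its own local minimum. If $\kappa\ll\tau$, changing the cardinality by $j$ costs about $\kappa j^2/2$, so one local minimum serves about $\sqrt{\tau/\kappa}$ cardinalities. The following sections prove this description.

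## 4 Local Minima: Counting

Implied constants may depend on $p$, $\alpha$ and quantities declared fixed.

### 4.1 Parameters

Let $z(b)=1-p+pe^{-b}$ and $r(b)=pe^{-b}/z(b)$. The function $-\log z(b)-br(b)$ increases for $b\ge0$ and equals $\sigma^2b^2/2+O(b^3)$. For large $n$, define $\beta>0$, $z=z(\beta)$ and $r=r(\beta)$ by
$$\binom nk\big(ze^{\beta r}\big)^{\binom k2}=1 .\tag{3}$$
Set
$$T=1/\beta,\qquad t=\lfloor-T(k\log z+L)\rfloor,\qquad \rho=n\,\mathbb P(\mathrm{Bin}(k,p)=t),\qquad N=\rho T .$$
These definitions give
$$\mathbb P(\mathrm{Bin}(l,p)=s)=z^le^{\beta s}\,\mathbb P(\mathrm{Bin}(l,r)=s),\qquad e^{-\beta}\le\frac nk z^ke^{\beta t}\le1 .\tag{4}$$

Since $\log\binom nk=k(L+1)+O(\log k)$, we have $\sigma\beta\sqrt k=2\sqrt{L+1}\,(1+O(\beta))$. Also $p-r=\sigma^2\beta+O(\beta^2)$ and $pk-t=\sigma^2\beta k/2+LT+O(L)$. Therefore
$$pk-t\sim\tfrac34\sigma^2\beta k,\qquad t-rk\sim\tfrac14\sigma^2\beta k,\qquad \frac{(pk-t)^2}{2\sigma^2k}=\frac{9L+3}8+o(1).$$
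The local de Moivre–Laplace theorem, valid for deviations $o(k^{2/3})$, gives $1/\rho\sim\kappa$. Also $T\sim\tau$. By (2), both $\beta$ and $\rho$ are $n^{-\Omega(1)}$.

It suffices to prove the theorems along subsequences on which $N$ has a limit in $[0,\infty]$. Put $W=1$ if the limit is finite and $W=\sqrt N$ otherwise. Let $D=2\lceil W\log^2n\rceil$. In both cases
$$\rho T=O(W^2),\qquad D^2=o(T).$$

Call $(l,s,u)$ *admissible* if $\Delta=|l-k|+|s-t|+k|u-r|$ is $O(T)$. When $u$ is omitted, it equals $r$. For admissible parameters the same local theorem gives
$$k\,\mathbb P(\mathrm{Bin}(l,u)=s)=\rho e^{O(\beta\Delta)+o(1)},\qquad n\,\mathbb P(\mathrm{Bin}(l,p)=s)=\rho e^{O(\beta\Delta)+o(1)}.\tag{5}$$
Moving away from the mean, successive probabilities decrease by a factor $1-\Omega(\beta)$. Thus $k\,\mathbb P(\mathrm{Bin}(l,u)>s)$ and $n\,\mathbb P(\mathrm{Bin}(l,p)\le s)$ are $O(N)$. Define
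$$\nu_{\rm in}(l,s)=k\,\mathbb P(\mathrm{Bin}(l,r)>s),\qquad\nu_{\rm out}(l,s)=n\,\mathbb P(\mathrm{Bin}(l,p)\le s).$$
Let $\nu(l,s)$ be their sum, and let $\nu=\nu(k,t)=O(N)$.

**Lemma 4.1.** *For admissible $(l,s)$, a unit change of $l$ or $s$ changes $\nu_{\rm in}$ and $\nu_{\rm out}$ by $O(\rho)$. Moreover, $\nu(l,s)=\nu+O(\rho\beta(\Delta+1)^2)$.*

*Proof.* Let $a$ and $b$ be the two quantities in (5), with $u=r$. Increasing $s$ changes $(\nu_{\rm in},\nu_{\rm out})$ by $(-a,b)$. Increasing $l$ changes it by $(ra,-pb)$. By (4), $b/a=1+O(\beta(\Delta+1))$, and $p-r=O(\beta)$. Each step thus changes the sum by $O(\rho\beta(\Delta+1))$. ∎

### 4.2 Graphs with Bounded Maximum Degree

We need a possibly very small probability up to a factor $1+o(1)$. Related enumeration results appear in [15]. In our range there is a direct proof.

**Lemma 4.2.** *Let $(l,s)$ be admissible. The maximum degree is at most $s$ with probability $\exp(-\nu_{\rm in}(l,s)+o(1))$ in each of the following models:*

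*(a) $G(l,u)$ with $|u-r|=O(\log n/k)$;*

*(b) the uniform graph with $l$ vertices and $m$ edges, where $|m-r\binom l2|\le k$.*

*Proof.* (a) Let $\pi_0=\mathbb P(\mathrm{Bin}(l-1,u)=s)=O(\rho/k)$ and $\varphi=\mathbb P(\mathrm{Bin}(l-1,u)>s)=O(N/k)$. Since $s\ge lu$, we have $\mathbb P(\mathrm{Bin}(i,u)=s)\le\pi_0$ for all $i\le l-1$.

Let $E_i$ be the event that vertices $1,\dots,i$ have degree at most $s$. Condition on $E_i$ and on the graph with one vertex $v$ deleted. Edges from $v$ to those vertices among $1,\dots,i$ that already have degree $s$ are forbidden. The other edges at $v$ are independent with probability $u$, conditioned on $\deg v\le s$ when $v\le i$.

For $v\le i$ this gives $\mathbb P(\deg v=s\mid E_i)\le\pi_0/(1-\varphi)\le2\pi_0$. For $v=i+1$, the expected number of forbidden edges is therefore at most $2l\pi_0$. Each of them lowers the probability of $\deg v>s$ by at most $\pi_0$. Hence
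$$\varphi-2l\pi_0^2\le\mathbb P(E_{i+1}^c\mid E_i)\le\varphi .$$
Multiplying, we get $\mathbb P(E_l)=\exp(-l\varphi+O(\rho^2))$. The derivative of $l\varphi$ in $u$ is $l(l-1)\mathbb P(\mathrm{Bin}(l-2,u)=s)=O(k\rho)$. At $u=r$ we have $l\varphi=\nu_{\rm in}(l,s)+O(\rho+TN/k)$. Thus $l\varphi=\nu_{\rm in}(l,s)+o(1)$ throughout the stated range.

(b) Let $M=\binom l2$. Write $F(u)$ for the probability in (a), and $a(m)$ for the probability in (b). The function $a$ is nonincreasing. Put $u=m/M$ and $u_\pm=u\pm(\log n)/k$. Then
$$F(u_-)\ge a(m)\,\mathbb P(\mathrm{Bin}(M,u_-)\le m)=(1-o(1))a(m).$$
The likelihood ratio of $\mathrm{Bin}(M,u_+)$ to $\mathrm{Bin}(M,u)$ is increasing, and at $m$ it equals $\exp(-\Omega(\log^2n))$. Splitting at $m$ gives $F(u_+)\le a(m)+o(1)F(u)$. Now apply (a) to $u$ and $u_\pm$. ∎

### 4.3 Stable Sets

For a vertex set $S$, let $m(S)$ be its number of edges, and let $\deg_S(v)$ be the number of neighbors of $v$ in $S$. For an integer $s$, call $S$ *$s$-stable* if
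$$\deg_S(v)\le s\ \text{ for }v\in S,\qquad\deg_S(v)\ge s\ \text{ for }v\notin S .$$
These sets are the single-flip local minima of $f_{s,0}$. *Stable* means $t$-stable.

For an $s$-stable set, the *slack* of $v$ is $|\deg_S(v)-s|$. Let $X_S(a)$ count the vertices with slack at most $a$. Expanding the quadratic objective shows that, for $S'=S\triangle U$,
$$\Big|m(S')-m(S)-s(|S'|-|S|)-\sum_{v\in U}\operatorname{slack}(v)\Big|\le\binom{|U|}2 .\tag{6}$$

Let $m_*=r\binom k2+T\big(\nu+\log(\sigma\sqrt\pi\,k\beta/W)\big)$. Define the *position* and the *height* of any set by
$$y(S)=\frac{|S|-k}W,\qquad h(S)=\beta\big(m(S)-m_*-t(|S|-k)\big).$$

Let $\mathbb P_S$ be the law of the random graph in which pairs inside $S$ have probability $r$ and all other pairs have probability $p$. Put $w_l=\binom nlz^{\binom l2}$ and $\gamma_j=w_{k+j}e^{\beta tj}/w_k$. Suppose $|S|=l=k+j$, and let the edge count $m$ correspond to height $h$. By (3) and (4), every event $E$ satisfies
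$$\binom nl\mathbb P(m(S)=m,\,E)=w_le^{\beta m}\,\mathbb P_S(m(S)=m,\,E),\qquad w_le^{\beta m}=\gamma_j\,e^{h+\nu}\,\frac{\sigma\sqrt\pi\,k\beta}W .\tag{7}$$
We have
$$\gamma_j=\Big[\tbinom n{k+j}\tbinom nk^{-1}(k/n)^j\Big]\Big[\tfrac nkz^ke^{\beta t}\Big]^jz^{j(j-1)/2}.$$
The first bracket is at most $2$ for all $j$, and is $1+o(1)$ for $j=O(W)$. Since $-\log z\sim p\beta$, it follows that
$$\gamma_j\le3e^{-p\beta j^2/3}\ \text{ for all }j,\qquad\gamma_j=1+o(1)\ \text{ for }j=O(W).\tag{8}$$

Call a size and a height *central* if $|j|\le T/\log n$ and $|h|\le T$.

**Lemma 4.3.** *The following hold uniformly over central sizes and heights.*

*(a) The expected number of stable sets of a given size and a given attainable height $h$ is at most $(3+o(1))\beta e^h/W$. For $j=O(W)$ it equals $(1+o(1))\beta e^h/W$.*

*(b) Condition on $S$ being stable with this size and height. For $1\le a=O(T)$,*
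$$\mathbb E\,X_S(a)=O(\rho a),\qquad\mathbb E\,X_S(a)(X_S(a)-1)=O(\rho^2a^2).$$
*If $a=o(T)$ and $\rho a\to\infty$, then the numbers of vertices with slack at most $a$ inside $S$ and outside $S$ are each $(1+o_P(1))\rho a$.*

*Proof.* (a) In the central range,
$$m-r\tbinom l2=T(\nu+h+O(\log n))+(t-rk)j+O(j^2)=o(k).$$
Thus $\mathbb P_S(m(S)=m)\sim1/(\sigma\sqrt\pi k)$. Given $m(S)=m$, the inside condition has probability $e^{-\nu_{\rm in}(l,t)+o(1)}$ by Lemma 4.2. The outside condition is independent of it and has probability
$$\mathbb P(\mathrm{Bin}(l,p)\ge t)^{n-l}=e^{-\nu_{\rm out}(l,t)+o(1)}.$$
By (7), the expectation is $(1+o(1))\gamma_je^{\nu-\nu(l,t)}\beta e^h/W$. Now apply (8) and Lemma 4.1, using $\rho\to0$.

(b) The outside degrees are independent of one another and of the inside graph. By (5), each takes a prescribed value in $[t,t+a]$ with probability $(\rho/n)e^{O(\beta a)+o(1)}$.

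Next fix $i\in\{1,2\}$ inside vertices and prescribe their degrees in $[t-a,t]$. Under $\mathbb P_S$, expose the inside pairs that meet them. The prescribed degrees occur with probability $(\rho/k)^ie^{O(\beta a)+o(1)}$. The other $l-i$ vertices must then span a specified number $r\binom{l-i}2+o(k)$ of edges. For the inside condition, it is necessary that their graph have maximum degree at most $t$, and maximum degree at most $t-i$ is sufficient.

By Lemmas 4.1 and 4.2, either requirement together with the edge count has probability $(1+o(1))e^{-\nu_{\rm in}(l,t)}/(\sigma\sqrt\pi k)$. This is asymptotic to the probability of the inside conditioning event. So conditioning changes the probability of the prescribed degrees by a factor $1+o(1)$. Summing over vertices and degrees gives the moment bounds. Chebyshev's inequality gives the last assertion. ∎

Fix an integer $d_0=d_0(\alpha)$ with $n\rho^{d_0}\to0$. Call an $s$-stable set *crowded* if $X_S(d)\ge d$ for some integer $d\in[d_0,T]$.

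**Lemma 4.4.** *Fix $H$ and $K$. Among the sets of height at most $H$, the expected number of each of the following kinds is $o(1)$:*

*(i) sets that are not central, and stable sets of height below $-\log n$;*

*(ii) stable sets that are crowded or have $X_S(T/W)\ge D/2$;*

*(iii) sets of size $k$ or $k+1$ that are $s$-stable and crowded for some $s$ with $|s-t|\le KT/W$.*

*Proof.* By (7) and (8), the noncentral sets contribute at most
$$n^{O(1)}e^{\nu}\big(e^{-pT/(3\log^2n)}+e^{-T}\big)=o(1),$$
because $\nu=O(\rho T)$. Central stable sets of height below $-\log n$ contribute $O(T/n)$ by Lemma 4.3. This proves (i).

For admissible $(l,s)$ and integers $1\le d\le a\le T$, we claim that
$$\mathbb P_S\big(S\text{ is $s$-stable},\ X_S(a)\ge d\big)\le e^{-\nu(l,s)+o(1)}(c\rho a/d)^d\tag{9}$$
for a constant $c$. Choose $i$ inside and $d-i$ outside vertices that are to have slack at most $a$. Each chosen inside vertex must have between $s-2a$ and $s$ neighbors among the $l-i$ unchosen inside vertices. These events are independent, and each has probability $O(\rho a/k)$. Independently, the unchosen inside vertices must span a graph of maximum degree at most $s$. That has probability $e^{-\nu_{\rm in}(l,s)+O(\rho i)+o(1)}$. Given the outside condition, each chosen outside vertex contributes a factor $O(\rho a/n)$. There are at most $l^in^{d-i}/(i!(d-i)!)$ choices, and summing over $i$ proves (9).

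By (i), only $O(T)$ pairs $(l,s)$ need to be considered in (ii) and (iii). For all of them $\gamma_je^{\nu-\nu(l,s)}=O(1)$, by (8), Lemma 4.1 and $\rho\beta(T/W)^2=O(1)$. By (7) and (9), the expected number of the sets in question with $X_S(a)\ge d$ is therefore at most $n(c\rho a/d)^d$. For crowded sets, take $a=d$ and sum over $d\ge d_0$. For the remaining claim, take $a=\lfloor T/W\rfloor$ and $d=D/2\ge\log^2n$. Then $\rho a/d=O(\log^{-2}n)$. ∎

## 5 Local Minima: The Poisson Limit

Fix $R$, and call a stable set *low* if $|y(S)|\le R$ and $|h(S)|\le R$. By Lemma 4.3, the expected number of low sets is $O(1)$.

**Proposition 5.1.** *The expected number of low sets that intersect another low set is $o(1)$.*

*Proof.* Consider distinct low sets $C,C'$ of sizes $l,l'$. Let $J=C\cap C'$ and $i=|J|\ge1$.

*Case 1: $d=|C\triangle C'|\le T$.* For $v\in C\triangle C'$, the number $t$ lies between $\deg_C(v)$ and $\deg_{C'}(v)$, and these degrees differ by at most $d$. Hence $X_C(d)\ge d$. So either $C$ is crowded or $X_C(d_0)\ge1$. Lemmas 4.4 and 4.3(b) bound the expected number of such $C$ by $o(1)$.

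*Case 2: $i\le k/3$.* Tilt the law of $G$ by $e^{-\beta m(C)-\beta m(C')}$. The normalizing constant is
$$z^{\binom l2+\binom{l'}2}\big(z(2\beta)/z^2\big)^{\binom i2}\le z^{\binom l2+\binom{l'}2}\exp\big((2+o(1))Li^2/k\big).$$
Under the tilted law, $C\setminus J$ and $C'\setminus J$ span independent graphs with edge probability $r$. If both $C$ and $C'$ are stable, these graphs have maximum degree at most $t$. In addition, each vertex outside $C\cup C'$ has at least $t-i$ neighbors in each of them.

For $i\le T$, Lemmas 4.1 and 4.2 bound the tilted probability of these conditions by $\exp(-2\nu+O(\rho i)+o(1))$. For $i>T$ the same bound is trivial, since $\nu=O(\rho T)$.

There are at most $\binom nl\binom n{l'}(3k^2/(in))^i$ pairs with overlap $i$, and $O(W)$ values of each of $l$ and $l'$. Undoing the tilt and using (7), we bound the expected number of pairs by
$$O(k^2\beta^2)\sum_{1\le i\le k/3}\exp\Big(-i\Big[L-\log\frac{3k}i-(2+o(1))\frac{Li}k-o(1)\Big]\Big).$$
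For $i\le k/\log n$ the bracket is at least $(1-2\alpha-o(1))\log n$. For larger $i$ it is at least $(\frac13-o(1))L$. In both cases it exceeds $\frac14\log n$, so the total is $O(kLn^{-1/4})=o(1)$.

*Case 3: $i>k/3$ and $|C\triangle C'|>T$.* Here we truncate the edge counts of subsets, in the spirit of the flatness conditions of [3, 9]. Let $d=l-i$. Since $l'-l=O(W)=o(T)$, we have $d\ge T/3$ and $l'-i\sim d$. Define
$$M=\tbinom l2-\tbinom i2,\qquad Y=pM-\big(m(C)-m(J)\big),$$
and define $M'$ and $Y'$ in the same way for $C'$. Then $M'\sim M$. Because both sets are low,
$$Y'-Y=(pk-t)(l'-l)+O(T)=O(W\beta k)=o(\beta M).$$
Put $\Gamma=\sigma^2\beta^2M/2\sim dL(1+i/k)$. Under $\mathbb P_C$ the variables $Y$ and $Y'$ are independent, and for bounded $b$,
$$\log\mathbb E_Ce^{b\beta Y}=(2b+b^2+o(1))\Gamma,\qquad\log\mathbb E_Ce^{b\beta Y'}=(b^2+o(1))\Gamma .$$
For fixed $\theta\in[\frac12,1)$, Markov's inequality gives
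$$\mathbb P_C\big(Y<\theta\sigma^2\beta M\big)\le e^{-((1-\theta)^2-o(1))\Gamma},\tag{10}$$
$$\mathbb P_C\big(Y\ge\theta\sigma^2\beta M,\ Y'\ge Y-o(\beta M)\big)\le e^{-(\theta^2+(1-\theta)^2-o(1))\Gamma}.\tag{11}$$
For (10), apply it to $e^{-(1-\theta)\beta Y}$. For (11), apply it to the exponential of $(2\theta-1)\beta(Y-\theta\sigma^2\beta M)+\theta\beta(Y'-Y)$.

Fix $C$ and $d$, and put $\Lambda=\log(el/d)$. The event in (10) depends only on $J$, for which there are at most $e^{d\Lambda}$ choices. In (11) there are at most $e^{d(L+2\Lambda+o(L))}$ choices of $(J,C')$.

If $d\le k/\log n$, take $\theta=3/4$. Then $\Gamma\sim2dL$, and the two union bounds are
$$e^{d(\Lambda-L/8+o(L))}\qquad\text{and}\qquad e^{2d(\Lambda-L/8+o(L))}.$$
Since $d\ge T/3$, we have $\Lambda\le(\alpha/2+o(1))\log n$. The assumption $\alpha<1/5$ is equivalent to $\alpha/2<(1-\alpha)/8$. So both bounds are $e^{-\Omega(dL)}$.

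If $d>k/\log n$, take $\theta=9/10$. Now $\Lambda=o(L)$ and $\Gamma\ge(\frac43-o(1))dL$. Since $\frac43\cdot\frac{82}{100}>1$, both union bounds are again $e^{-\Omega(dL)}$.

By (7), the expected number of sets $C$ in Case 3 is at most $O(e^\nu k\beta)\sum_{d\ge T/3}e^{-\Omega(dL)}=o(1)$. ∎

**Proposition 5.2.** *The points $(y(C),h(C))$ of the stable sets converge in distribution to a Poisson process $\{(y_i,h_i)\}$ with intensity $dy\,e^h\,dh$. Here $dy$ is counting measure on $\mathbb Z$ if $N$ is bounded, and Lebesgue measure on $\mathbb R$ if $N\to\infty$.*

*Proof.* Let $\mathcal B$ be a finite union of bounded rectangles. Let $I_C$ indicate that $C$ is stable with its point in $\mathcal B$, and put $\Xi=\sum_CI_C$. Attainable heights are spaced $\beta$ apart, so Lemma 4.3 shows that $\mathbb E\,\Xi$ tends to the intensity of $\mathcal B$. By Kallenberg's criterion [18, Proposition 3.22], convergence of these means and of the probabilities $\mathbb P(\Xi=0)$ to their Poisson values suffices.

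We use the Stein–Chen method in the following form. If $\Xi_C$ is coupled with $\Xi$ and has the law of $\Xi-1$ given $I_C=1$, then
$$\big|\mathbb P(\Xi=0)-e^{-\mathbb E\Xi}\big|\le2\sum_C\mathbb P(I_C=1)\,\mathbb P(\Xi_C\ne\Xi).\tag{12}$$
This holds because the solution of the Poisson Stein equation is bounded by one [4, Lemma 1.1.1].

Obtain $G^C$ from $G$ by resampling the pairs that meet $C$, conditionally on $I_C=1$. Let $\Xi_C$ count the stable sets of $G^C$, other than $C$, whose points lie in $\mathcal B$. There are three ways in which $\Xi_C$ and $\Xi$ can differ.

First, a set counted by $\Xi_C$ may meet $C$. By Proposition 5.1 this contributes $o(1)$ to (12). Second, a set counted by $\Xi$ may meet $C$. By symmetry this has probability $O(k^2/n)$.

Third, a set $C'$ disjoint from $C$ may be counted in just one of the two graphs. Then $C'$ is stable in $G-C$, and in one of the two graphs some vertex of $C$ has fewer than $t$ neighbors in $C'$. Given $G-C$, the latter event has probability $O(kN/n)=o(1)$ in $G$. In $G^C$ its probability is no larger, by Harris's inequality [11]. Indeed, the event is decreasing, and the edges leaving $C$ are conditioned on an increasing event. Finally, the expected number of sets that are stable in $G-C$ with point in $\mathcal B$ is $O(1)$, because deleting $C$ multiplies the probability of stability by $e^{O(kN/n)}$. Hence the right side of (12) is $o(1)$. ∎

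## 6 Proof of the Limit Laws

### 6.1 The Scaling Limit of the Value Function

Let $V_n(y)$ be the least height of a set at position $y$. Then
$$V_n(y)=\beta\big(q_{k+yW}-m_*-tyW\big),\qquad\eta^*=\frac T{W^2}\,\Theta(V_n).\tag{13}$$

**Proposition 6.1.** *For each $\delta>0$ there is $R$ such that, with probability at least $1-\delta-o(1)$,*
$$V_n(y)\ge-R-|y|\quad\text{for all }y.\tag{14}$$
*If $N\to0$, the finite-dimensional distributions of $V_n$ converge to those of $(\xi_j)_{j\in\mathbb Z}$. If $N\to\infty$, then $V_n$, linearly interpolated, converges in distribution, locally uniformly, to*
$$V(y)=\min_i\big\{h_i+\tfrac12(y-y_i)^2\big\}.\tag{15}$$

*Proof.* Fix $H\ge1$. We may assume that no set of kind (i) or (ii) in Lemma 4.4 exists.

*Step 1: every set of bounded height is close to a stable set.* Start from any $S$ with $h(S)\le H$. Flip single vertices as long as the height strictly decreases. The process ends at a stable set $C$, and we say that $S$ *descends* to $C$.

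Fewer than $D/2$ vertices have slack at most $T/W$ at $C$. By (6), every set at Hamming distance exactly $D$ from $C$ has height at least
$$-\log n+\frac D{2W}-\beta D^2>H .$$
The descent visits no such set, so $|S\triangle C|<D$. Applying (6) again,
$$h(S)=h(C)+\beta\sum_{v\in S\triangle C}\operatorname{slack}(v)+o(1).\tag{16}$$

*Step 2: distant stable sets do not matter.* Let $R\ge20H$. With probability $1-O(e^H/R)-o(1)$, every stable $C$ with $h(C)\le H$ satisfies
$$h(C)\ge-\tfrac1{10}\max\{R,|y(C)|\},\qquad X_C(T/W)\le\tfrac14W|y(C)|\ \text{ if }|y(C)|\ge R.\tag{17}$$
Here the implied constant does not depend on $H$ or $R$. Indeed, by Lemma 4.3(a) the expected number of violations of the first condition is $O(Re^{-R/10})$. By the second factorial moment in Lemma 4.3(b), a stable set at position $y$ violates the second condition with conditional probability $O(y^{-2})$. Summing over $|y|\ge R$ gives $O(e^H/R)$.

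Assume (17), and let $S$ descend to $C$ as in Step 1. Suppose that $|y(C)|\ge R$ and $|y(S)-y(C)|\ge|y(C)|/2$. Then at least $W|y(C)|/4$ vertices of $S\triangle C$ have slack above $T/W$. By (16),
$$h(S)\ge\big(\tfrac14-\tfrac1{10}\big)|y(C)|-o(1)>H,$$
a contradiction. Therefore $|y(C)|\le\max\{R,2|y(S)|\}$. Since $h(S)\ge h(C)$, this proves (14). It also shows that $C$ is low whenever $|y(S)|\le R/2$.

*Step 3: the profile around a low set.* Suppose $N\to0$. By Lemma 4.3(b), whp no low set has a vertex with slack at most $3RT$. Then (16) forces $S=C$ when $|y(S)|\le R/2$. So on this range $\min\{V_n(j),H\}$ is the least height of a low set at position $j$, truncated at $H$.

Suppose $N\to\infty$, and fix $a>0$. By Lemma 4.3(b), whp each low set has $(1+o(1))aW$ inside vertices and $(1+o(1))aW$ outside vertices with slack at most $aT/W$. These counts are monotone in $a$. It follows that, on either side, the $uW$ smallest slacks have sum $T(u^2/2+o_P(1))$, uniformly for bounded $u$.

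To move from $C$ to position $y$, one must flip at least $|y-y(C)|W$ vertices on the appropriate side. By (6), flipping just those of smallest slack attains the resulting bound. Hence, on the event (17) and uniformly for $|y|\le R/2$,
$$\min\{V_n(y),H\}=\min\Big\{H,\ \min_{C\text{ low}}\big[h(C)+\tfrac12(y-y(C))^2\big]\Big\}+o_P(1).$$

In both cases we apply Proposition 5.2, and let first $R$ and then $H$ tend to infinity. The truncations disappear in the limit because, on any bounded interval, almost surely only finitely many parabolas in (15) pass below a given level. ∎

### 6.2 Neighboring Cardinalities

When $N\to\infty$, Proposition 6.1 describes $q_l$ only up to $o(T)$, while the penalty has the smaller order $1/\rho$. The next lemma excludes kinks on the finer scale.

**Lemma 6.2.** *Suppose $N\to\infty$. For each $\delta>0$ there is $\varepsilon>0$ such that, with probability at least $1-\delta-o(1)$,*
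$$q_{l+j}\ge q_l+(q_l-q_{l-1})j-d_0^2j^2\qquad\text{for }l\in\{k,k+1\},\ |j|\le\varepsilon W.\tag{18}$$

*Proof.* Almost surely a single parabola attains the minimum in (15) at $0$. On a neighborhood of $0$, all the others exceed it by a positive margin. By Proposition 5.2 and the preceding proof, we can therefore choose $H$, $R$ and $\varepsilon$ so that the following holds with probability at least $1-\delta-o(1)$. All sparsest subgraphs with positions in $[-2\varepsilon,2\varepsilon]$ have height at most $H$ and descend to the same low set $C$. In particular, any two of them are at distance less than $2D$.

Let $S$ be a sparsest $l$-subgraph, and let $s$ be its maximum degree. Exchanging a vertex of degree $s$ for an outside vertex cannot reduce $m(S)$. Hence $S$ is $s$-stable.

Choose $a$ with $a^2/2>2R+1$. We claim that $|s-t|\le aT/W+D$. Degrees into $S$ and into $C$ differ by less than $D$. If $s>t+aT/W+D$, every vertex outside $C$ whose slack at $C$ is at most $aT/W$ has fewer than $s$ neighbors in $S$, and so belongs to $S$. If $s<t-aT/W-D$, every such vertex inside $C$ has more than $s$ neighbors in $S$, and so lies outside $S$. In either case (16) gives $h(S)\ge-R+a^2/2-o(1)>H$. This proves the claim.

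Since $D=o(T/W)$, Lemma 4.4(iii) shows that whp $S$ is not crowded as an $s$-stable set. Its $i$-th smallest slack then exceeds $i$ for $d_0\le i\le2D$. For $|U|<2D$, it follows that
$$\sum_{v\in U}\operatorname{slack}(v)-\binom{|U|}2\ge-\binom{d_0}2 .$$
By (6), $q_{l+j}\ge q_l+sj-\binom{d_0}2$ for $|j|\le\varepsilon W$. Taking $j=-1$ gives $q_l-q_{l-1}\le s+\binom{d_0}2$. Deleting a vertex of degree $s$ gives $q_l-q_{l-1}\ge s$. These three inequalities imply (18). ∎

### 6.3 The Penalty of the Limit Process

**Lemma 6.3.** *The process (15) is almost surely differentiable at $0$, and $V'(0)$ is standard normal. For $u>0$, we have $\mathbb P(\Theta(V)\le u)=2u/(1+2u)$.*

*Proof.* Put $v_i=h_i+y_i^2/2$. The $v_i$ form a Poisson process with intensity $\sqrt{2\pi}\,e^v\,dv$, and the $y_i$ are independent standard normal marks. Moreover,
$$V(y)=\tfrac12y^2+\min_i(v_i-y_iy).$$
Give the smallest $v_i$ the index $0$. Then $V'(0)=-y_0$, and $E=\sqrt{2\pi}\,e^{v_0}$ is a standard exponential variable independent of $y_0$.

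A supporting parabola at $0$ must have slope $-y_0$. So $\Theta(V)\le u$ holds exactly when
$$(v_i-v_0)-(y_i-y_0)y+(u+\tfrac12)y^2\ge0\qquad\text{for all }i\text{ and }y.$$
With $b=1+2u$, this says that $v_i-v_0\ge(y_i-y_0)^2/(2b)$ for all $i$. Given $(v_0,y_0)$, the number of violating points is Poisson with mean $E(\phi(y_0)-1)$, where
$$\phi(y)=\mathbb E\,e^{(Z-y)^2/(2b)}=\sqrt{\frac b{b-1}}\,\exp\Big(\frac{y^2}{2(b-1)}\Big).$$
Averaging $e^{-E(\phi(y_0)-1)}$ over $E$ gives $1/\phi(y_0)$. Averaging over $y_0$ then gives $(b-1)/b$. ∎

### 6.4 Proofs of Theorems 3.1 and 3.2

*Bounded $N$.* Here $W=1$, and $\min\{\tau,\kappa\}$ has order $T$. By Proposition 5.2 and (14), each $V_n(j)$ is bounded in probability. Thus $A_k^1$ and $B_k^1$ equal $t+O_P(T)$.

If (14) holds and $V_n(0)\le R$, the term indexed by $(a,b)$ in (1) is at most $(2+4R)/(a+b)$. Hence $\Theta(V_n)=O_P(1)$. If $N\to0$, this uniform bound and Proposition 6.1 also give $\Theta(V_n)\to\Theta(j\mapsto\xi_j)$ in distribution. The supremum in (1) is almost surely positive for this limit. By (13), Theorem 3.1(b) follows.

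For a lower bound, fix $\delta>0$ and choose $R$ with $\mathbb P(V_n(0)\ge-R)\ge1-\delta-o(1)$. By Proposition 5.2 there is $R'$ with the following property. With probability at least $1-\delta-o(1)$, stable sets of height at most $-R-1$ occur at some positions $-a$ and $b$ with $1\le a,b\le R'$. On both events, (1) gives $\Theta(V_n)\ge1/(ab)\ge1/R'^2$. So $\eta^*\asymp_PT$, which is Theorem 3.1(a) in this case. Proposition 2.1 and $\eta(t)\ge\eta^*$ give Theorem 3.2(a) and (b).

*The case $N\to\infty$.* Now $T/W^2=1/\rho\sim\kappa$ and $T/W\sim\sqrt{\tau\kappa}$. By Proposition 6.1 and Lemma 6.2, inequalities (14) and (18) hold with random $R_n$ and $\varepsilon_n$ such that $R_n$ and $1/\varepsilon_n$ are bounded in probability. Pass to a further subsequence and use Skorokhod's representation. We may then assume that, almost surely, these two sequences are bounded and $V_n\to V$ locally uniformly.

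Lemma 2.2 applies to $V_n$ with $\mu_n=(A_k^1-t)W/T$ and $\delta_n=d_0^2\rho$. It also applies to $V_n(\cdot+1/W)$ with $\mu_n=(B_k^1-t)W/T$. Consequently
$$\Big(\frac{\eta^*}\kappa,\ \frac{A_k^1-t}{\sqrt{\tau\kappa}},\ \frac{B_k^1-t}{\sqrt{\tau\kappa}}\Big)\longrightarrow\big(\Theta(V),V'(0),V'(0)\big)$$
in distribution. Lemma 6.3 now gives Theorem 3.1(c), and with it the remaining case of Theorem 3.1(a).

Both $\eta^*$ and $A_k^1-B_k^1$ are $o_P(\sqrt{\tau\kappa})$. By Proposition 2.1, uniformly in $\lambda$,
$$\eta(\lambda)=|\lambda-A_k^1|+o_P(\sqrt{\tau\kappa}).$$
Taking $\lambda=0$ gives Theorem 3.2(a), and taking $\lambda=t$ gives the limit law in Theorem 3.2(c). The last assertion follows because, among intervals of length $2u$, the interval $[-u,u]$ has the largest standard normal probability. ∎

## 7 Penalty Bounds: Comparison with Worst-Case Estimates

Under (2), whp $q_k$ has order $k^2$. The bounds T1 and T2 of [13] therefore equal $(k-1)/2$ and $k-1$. Table 1 compares them with the true thresholds. Its first two rows use the evaluation of the general bounds given in [13].

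**Table 1.** Quadratic coefficients under (2). Factors $n^{o(1)}$ are omitted.

| Approach | $0<\alpha\le1/9$ | $1/9\le\alpha<1/5$ |
|---|---|---|
| Lasserre [14] | $n^2$ | $n^2$ |
| EXPEDIS [10] | at least $n^{2\alpha}$ | at least $n^{2\alpha}$ |
| T1 and T2 [13] | $n^{\alpha}$ | $n^{\alpha}$ |
| Threshold with $\lambda=0$ | $n^{\alpha}$ | $n^{\alpha}$ |
| Threshold with the best $\lambda$ fixed in advance | $n^{\alpha/2}$ | $n^{(1-\alpha)/16}$ |
| Threshold with $\lambda$ adapted to the graph | $n^{\alpha/2}$ | $n^{(1-5\alpha)/8}$ |

For a purely quadratic penalty, T2 exceeds the threshold only by a factor tending to $1/p$. Once a linear term is allowed, the worst-case bound T1 is too large by a power of $n$.

The warm start in [13] estimates $\eta^*$ by the unit-step quantity $(A_k^1-B_k^1)/2$. For $1/9<\alpha<1/5$, inequality (18) shows that this quantity is at most $d_0^2/2$ whp, although $\eta^*$ grows polynomially. In this range the penalty is forced by other local minima, which are vertex-disjoint from the one serving $k$ and take over at cardinalities of order $\sqrt{\tau/\kappa}$ away. The values at $k\pm1$ do not reveal them.

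## 8 Summary and Outlook

For SkS on $G(n,p)$ with fixed $p$ and $k=n^{\alpha+o(1)}$, $0<\alpha<1/5$, we have found the order of the least exact quadratic penalty, and its limit law on both sides of $\alpha=1/9$. A quadratic term is necessary whp throughout this range. For $1/9<\alpha<1/5$, purely quadratic, fixed linear-quadratic and adaptive encodings require three different powers of $n$.

The results are asymptotic and concern exact minimizers. They do not predict the performance of heuristic solvers at present hardware sizes. They also do not cover $\alpha\ge1/5$, and so exclude the benchmarks of [13], where $k$ is proportional to $n$. When $k$ has order $n^{1/5}$, the spacing $\kappa$ between cheap flips becomes comparable to the interaction between two flips, and the error term in (6) is no longer negligible. A limit law in that range would have to account for these interactions.
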